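# Clustering Two Separated Lipschitz Sources in High Dimension: Exact Minimax Error and a Statistical Query Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the clustering of $n$ feature-response pairs whose responses come from one of two unknown $L$-Lipschitz sources, separated by at least $\tau$ and observed in Gaussian noise of variance $\sigma^2$. The features are standard Gaussian in $\mathbb R^m$ or uniform on $[0,1]^m$. Methods that compare nearby points need exponentially many samples in $m$. We determine what polynomially many samples can achieve.

Suppose that each point chooses its source by a fair coin, the sources have bounded means, $L,\tau,\sigma$ are fixed, and $m^{D-1}\ll n\ll m^D$ for an integer $D\ge2$. We prove that the minimax fraction of misclustered points converges to
$$\Phi\left(-\frac{\tau}{2\sqrt{\sigma^2+L^2/(\lambda D)}}\right),$$
where $\lambda=1$ for Gaussian features and $\lambda=\pi^2$ for uniform features. The proof rests on a sharpened isoperimetric inequality that holds after conditioning on boundedly many polynomials.

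For $L\ge\tau$ and sufficiently low noise, we also give a polynomial-time algorithm that reaches error $\varepsilon$ from $m^{O((L/\tau)^2\log^2(L/(\tau\varepsilon)))}$ samples, even if the choice of source depends arbitrarily on the features. For small $\varepsilon$ and positive noise, we prove a statistical query lower bound with an exponent of the same order. In the low-noise regime, that exponent exceeds the optimal sample exponent by a factor of order $\log(1/\varepsilon)$.

## 1 Introduction

Training data often pools responses from several latent sources. Clustering the data by source allows one to fit a separate model to each cluster, or to label the data for a classifier. When the sources have no known parametric form, one usually relies on their smoothness.

Worrell and Lamperski [26] consider two Lipschitz sources, one of which exceeds the other by a fixed margin. They observe that the resulting clusters are *locally distinguishable*: among points with close features, similar responses indicate a common source. Their algorithm finds communities in small balls and then agglomerates them. Its guarantee, proved for a block model inspired by this problem, requires at least $(64\sqrt m)^m$ points in dimension $m$. They regard a possible restriction to low dimension as the cost of avoiding parametric assumptions.

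In this work we ask what that cost really is. We consider Gaussian and uniform features, and we have two goals.

**The statistical cost of dimension.** The first goal is to find the best possible error when $n$ is polynomial in $m$. For fair random assignments, the answer is exact. If $m^{D-1}\ll n\ll m^D$ with $D\ge2$, then ignorance of the sources costs as much as additional Gaussian noise of variance $L^2/(\lambda D)$. Here $\lambda$ is the spectral gap of the feature distribution.

**The computational cost of dimension.** The second goal is to find what efficient algorithms can achieve. We show that a signed reweighting of the similarity graph can replace the missing neighborhoods when the noise is low. To reach a small error $\varepsilon$, this method needs an exponent of $m$ that is quadratic in $\log(1/\varepsilon)$, while the optimal sample exponent is linear. We prove that the cost of every statistical query algorithm also has an exponent that is at least quadratic.

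### 1.1 Organization

Section 2 explains the ideas and reviews related work. Section 3 defines the model and states the main results. Section 4 presents the isoperimetric inequality, and Section 5 uses it to determine the minimax error. Section 6 presents the polynomial-time algorithm, and Section 7 discusses limitations. The longer proofs are in Appendices A–E.

## 2 Motivation and related work

Subsection 2.1 gives a version of local distinguishability that survives in high dimension. Subsection 2.2 outlines the main argument, and Subsection 2.3 discusses earlier work.

### 2.1 Local distinguishability in high dimension

Throughout, the features have law $\mu^m$, where $\mu$ is one of the following. Each choice comes with an orthonormal basis $e_0=1,e_1,e_2,\dots$ of $L^2(\mu)$ and a semigroup $T_t$. We write $G$ for a standard Gaussian vector.

| $\mu$ | $e_k$, $k\ge1$ | $\lambda_k$ | $T_tf(x)$ |
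|---|---|---|---|
| $N(0,1)$ | normalized Hermite polynomial | $k$ | $\mathbb Ef(e^{-t}x+\sqrt{1-e^{-2t}}\,G)$ |
| uniform on $[0,1]$ | $\sqrt2\cos(\pi kx)$ | $\pi^2k^2$ | $\mathbb Ef(x+\sqrt{2t}\,G)$ |

Functions on the cube are extended to be even and $2$-periodic in each coordinate. In both cases $T_t$ preserves $\mu^m$ and does not increase Lipschitz constants. Set $\lambda=\lambda_1\ge1$.

For $\alpha\in\mathbb N^m$, let $e_\alpha(x)=\prod_ie_{\alpha_i}(x_i)$ and $\lambda_\alpha=\sum_i\lambda_{\alpha_i}$. The *degree* of $\alpha$ is $|\alpha|=\sum_i\alpha_i$, and its *width* $w(\alpha)$ is its number of nonzero entries. A *polynomial* of the features means a finite linear combination of the $e_\alpha$. We use three standard facts.

- **(F1)** $T_te_\alpha=e^{-t\lambda_\alpha}e_\alpha$, and $\lambda_\alpha\ge\lambda|\alpha|\ge\lambda w(\alpha)$.
- **(F2)** $\mathbb E\langle\nabla e_\alpha,\nabla f\rangle=\lambda_\alpha\mathbb E[e_\alpha f]$ and $\mathbb E|\nabla f|^2=\sum_\alpha\lambda_\alpha(\mathbb E[e_\alpha f])^2$ for $f$ in the Sobolev space $H^1(\mu^m)$. In particular, an $L$-Lipschitz function has variance at most $L^2$.
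- **(F3)** Both $e_ke_l$ and $e_k'e_l'$ lie in the span of $e_0,\dots,e_{k+l}$. Polynomials $p$ of degree at most $d$ satisfy $\|p\|_q\le C_{q,d}\|p\|_2$ for $q<\infty$, uniformly in $m$, by hypercontractivity [13].

If $n$ is polynomial in $m$, then with high probability all sample points are at distance $\Omega(\sqrt m)$ from one another. The local distinguishability argument of [26, Subsection 2.1] needs distance at most $\tau/(2L)$, so it applies to no pair. A Lipschitz function, however, varies much less in a random direction.

Call $(x,x')$ a *$t$-pair* if $x\sim\mu^m$ and $\mathbb E[f(x')\mid x]=T_tf(x)$ for all bounded $f$.

**Proposition 2.1.** *If $f$ is $L$-Lipschitz and $(x,x')$ is a $t$-pair, then $\mathbb Ee^{a(f(x)-f(x'))}\le e^{a^2L^2t}$ for all $a\in\mathbb R$.*

*Proof.* We can write $(x,x')=(U+bG,U-bG)$, where $U$ is independent of $G$ and $b^2\le t/2$. For Gaussian features, take $b^2=(1-e^{-t})/2$ and $U\sim N(0,(1-b^2)I)$. For uniform features, take $b^2=t/2$ and $U$ uniform on $[0,2]^m$, and reflect both points into the cube. Given $U$, the difference $f(x)-f(x')$ is an odd, $2bL$-Lipschitz function of $G$. Gaussian concentration gives the claim. □

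For small $t$, the sample contains no pairs that resemble $t$-pairs. Nevertheless, averages over $t$-pairs can be estimated, because $T_t$ is close to an operator whose rank is polynomial in $m$. This is the basis of the algorithm in Section 6.

### 2.2 Schematic of the argument

A polynomial of bounded degree and width less than $D$ has $O(m^{D-1})$ coefficients. When $n\gg m^{D-1}$, we can therefore fit any regular function of boundedly many such polynomials.

We show that every Lipschitz source is approximately a function of these polynomials and of further variables. The further variables behave like independent standard Gaussians, and their gradients are nearly orthogonal, with squared length asymptotically at least $\lambda D$. The source must therefore be nearly $L/\sqrt{\lambda D}$-Lipschitz in them. By Gaussian isoperimetry, the worst case is linear dependence, which amounts to additional Gaussian noise. A random polynomial of width $D$ realizes this worst case when $n\ll m^D$.

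### 2.3 Related work

Three lines of research are relevant.

**Clustering training data.** Clusterwise linear regression is studied in [9], and minimax rates for two linear components appear in [7]. Aragam and Yang [2] study uniform consistency for nonparametric mixed regression. We take the separated Lipschitz model and its similarity graph from [26].

**Lipschitz regression in high dimension.** Low-degree approximation is a standard tool in learning theory [22]. It approximates Lipschitz functions in $L^2$ with polynomially many terms [17]. The closest work is that of Bizeul and Klartag [3], who obtain minimax rates, up to constants, for Lipschitz regression in $L^2$ under Gaussian and certain log-concave designs. Ghorbani et al. [12] show that the squared error of kernel methods falls in steps at integer powers of the dimension.

These results control a second moment, whereas clustering depends on a tail probability. Even without noise, an $L^2$ bound combined with Chebyshev's inequality gives error only $O(L^2/(\tau^2D))$. Theorem 3.1 gives the exact value, which in that case is exponentially small in $D$.

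**Techniques.** The decomposition of Gaussian polynomials into nearly independent Gaussian pieces is due to De and Servedio [8]; see also [15, 20]. It relies on the link between small tensor contractions and normality [23]. Lemmas A.1 and A.2 are a self-contained version of this idea that also covers the cube. Our contribution there is to carry the Lipschitz constraint through the decomposition and obtain a sharp isoperimetric statement.

We also borrow the following ideas:

- The stopping rule in Algorithm 1 is an energy-increment argument, as in multicalibration [14].
- The use of a semigroup to extract Lipschitz functions in Appendix C is in the spirit of [1], and uses a Harnack inequality of the type in [25].
- Recovering a function from thresholded differences through a Poisson equation goes back to Horn [16]; see also [19].
- The statistical query model is due to Kearns [21]. Our lower bound applies the orthogonality method of [4, 10] to a new family of sources.

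## 3 The latent source model

Fix $L,\tau>0$ and $\sigma\ge0$. The *sources* are $L$-Lipschitz functions $f_0,f_1$, in the Euclidean metric, with $f_1-f_0\ge\tau$ everywhere. The triples $(x_i,z_i,y_i)$, $i\in[n]$, are independent copies of
$$x\sim\mu^m,\qquad z\mid x\sim\mathrm{Bernoulli}(\varpi(x)),\qquad y=f_z(x)+\sigma\xi.$$
Here $\varpi$ is a measurable function with values in $[0,1]$, and $\xi\sim N(0,1)$ is independent of $(x,z)$. We observe only the pairs $(x_i,y_i)$.

**Fair instances.** Fix $B\ge\tau$. An instance is *fair* if $\varpi\equiv1/2$ and $|\mathbb Ef_0|,|\mathbb Ef_1|\le B$.

**Clustering error.** The error of $\hat z\in\{0,1\}^n$ is
$$\operatorname{err}(\hat z)=\frac1n\min\bigl\{|\{i:\hat z_i\ne z_i\}|,\ |\{i:\hat z_i=z_i\}|\bigr\}.$$
This is one minus the agreement used in [26]. The minimax error is
$$\mathcal R(n,m)=\inf_{\hat z}\ \sup_{\text{fair instances}}\mathbb E\operatorname{err}(\hat z).$$
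Estimators may be randomized and may use $\mu,L,\tau,\sigma,B$.

### 3.1 Main results

Let $\Phi$ be the standard normal distribution function, and define
$$s_D=\sqrt{\sigma^2+\frac{L^2}{\lambda D}},\qquad\rho_D=\Phi\left(-\frac\tau{2s_D}\right),\qquad\kappa=\frac L\tau.$$

**Theorem 3.1.** *Fix $L,\tau,\sigma,B$ and an integer $D\ge2$. If $m\to\infty$, $n/m^{D-1}\to\infty$ and $n/m^D\to0$, then $\mathcal R(n,m)\to\rho_D$.*

*Proof.* See Section 5. □

The next result does not assume fairness. In particular, it allows regions in which only one source occurs. Such regions caused the errors observed in [26, Subsection 8.3].

**Theorem 3.2.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $\kappa\ge1$, $0<\varepsilon\le1/2$ and $\ell=\log(\kappa/\varepsilon)$. Suppose that*
$$\sigma^2\le c\tau^2/\ell\qquad\text{and}\qquad n\ge m^{C\kappa^2\ell^2}.$$
*Then Algorithm 2, with parameters determined by $\kappa$ and $\varepsilon$, satisfies $\mathbb E\operatorname{err}(\hat z)\le\varepsilon$ for all sources and every $\varpi$. It uses $n^{O(1)}$ arithmetic operations and basis function evaluations.*

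*Proof.* See Appendix D. □

A *statistical query algorithm* adaptively chooses $q$ functions $\Psi(x,y)\in[-1,1]$ and receives each mean up to an adversarial error of at most $\zeta$. It then outputs a classifier $\hat c(x,y)\in\{0,1\}$. The error of the classifier is the smaller of $\mathbb P(\hat c\ne z)$ and $\mathbb P(\hat c=z)$.

**Theorem 3.3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Fix $\sigma>0$, $L\ge\tau$ and $0<\varepsilon\le\varepsilon_0$, and let $m$ be sufficiently large. If a statistical query algorithm has error at most $\varepsilon$ with probability at least $2/3$ on every fair instance, then*
$$q/\zeta^2\ge m^{c\kappa^2\log^2(1/\varepsilon)}.$$

*Proof.* See Appendix E. □

To compare these results, take $\kappa\ge1$, a small $\varepsilon\le1/\kappa$, and $0<\sigma^2\le c\tau^2/\log(1/\varepsilon)$ with $c$ small. The resources for error $\varepsilon$ on fair instances are then as follows.

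| Resource | Exponent of $m$ |
|---|---|
| Samples, with unlimited computation | $\Theta(\kappa^2\log(1/\varepsilon))$ |
| Samples and time of Algorithm 2 | $O(\kappa^2\log^2(1/\varepsilon))$ |
| Cost $q/\zeta^2$ of any statistical query algorithm | $\Omega(\kappa^2\log^2(1/\varepsilon))$ |

## 4 Isoperimetry modulo narrow functions

Fix $D\ge2$. A polynomial is *narrow* if it involves only those $e_\alpha$ with $w(\alpha)<D$. For a positive integer $R$, let $\mathcal G_R$ be the class of functions
$$h(x)=H(u_1(x),\dots,u_R(x)).$$
Here the $u_k$ are narrow polynomials of degree at most $R$ with $\|u_k\|_2\le1$, and $H:\mathbb R^R\to[-R,R]$ is $R$-Lipschitz. These classes increase with $R$.

**Lemma 4.1.** *For $\delta>0$, the class $\mathcal G_R$ contains a $\delta$-net in $L^2(\mu^m)$ with at most $\exp(C_{R,D,\delta}\,m^{D-1})$ elements.*

*Proof.* Each $u_k$ lies in a unit ball of dimension $O(m^{D-1})$. By Chebyshev's inequality, it suffices to approximate $H$ uniformly on a ball whose radius depends only on $R$ and $\delta$. By the Arzelà–Ascoli theorem, this takes a number of functions that does not depend on $m$. □

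Gaussian isoperimetry implies the following. If $Y$ is an $s$-Lipschitz function of a standard Gaussian vector and $h$ is a constant, then one of the events $\{Y\le h\}$ and $\{Y\ge h+\tau\}$ has probability at most $\Phi(-\tau/(2s))$. The next theorem lets a narrow function choose between the two events. The effective Lipschitz constant then falls from $L$ to $L/\sqrt{\lambda D}$.

**Theorem 4.2.** *Fix $D\ge2$, $R$, and positive $L,\tau,\sigma,B,\eta$. There is an $R'$, independent of $m$, with the following property. Let $f$ be $L$-Lipschitz with $|\mathbb Ef|\le B$, let $Y=f(x)+\sigma\xi$, and let $h\in\mathcal G_R$. Then some $\omega\in\mathcal G_{R'}$ with values in $[0,1]$ satisfies*
$$\mathbb E\bigl[\omega(x)\mathbf 1\{Y\le h(x)\}+(1-\omega(x))\mathbf 1\{Y\ge h(x)+\tau\}\bigr]\le\rho_D+\eta.\tag{1}$$

*Proof.* See Appendix A. □

## 5 Minimax clustering

We classify a point by whether its response exceeds a threshold $h(x)$. For a fair instance, define
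$$e(h)=\mathbb P\bigl(\mathbf 1\{y>h(x)\}\ne z\bigr),\qquad Q(h)=\mathbb E\bigl[\,|y-h(x)|-|y|\,\bigr].$$
Unlike $e$, the function $Q$ does not involve the labels. Theorem 4.2 implies that a threshold with large $e$ can be improved in $Q$.

**Lemma 5.1.** *Let $\sigma,\eta>0$ and $\delta=\sigma\eta^2$. For each $R$ there is an $R^+\ge R$, independent of $m$, such that the following holds on every fair instance. If $h\in\mathcal G_R$ and $e(h)\ge\rho_D+2\eta$, then some $h^+\in\mathcal G_{R^+}$ has $Q(h^+)\le Q(h)-2\delta$.*

*Proof.* See Appendix B. □

**Algorithm 1** Minimax clustering algorithm.

> **Input:** Data $(x_i,y_i)_{i\in[n]}$, model parameters, $D$, and accuracy $\eta$.
>
> 1. Set $\delta=\sigma\eta^2$, $J=\lceil(B+L+\sigma)/\delta\rceil+1$, $R_0=1$ and $R_{j+1}=R_j^+$.
> 2. For $0\le j\le J$, take a $(\delta/4)$-net $\mathcal N_j\subset\mathcal G_{R_j}$ as in Lemma 4.1, and add the zero function to it.
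> 3. Find a pair $(j,\hat h)$ with $\hat h\in\mathcal N_j$ that minimizes $\frac1n\sum_i|y_i-\hat h(x_i)|+\delta j$.
> 4. Return $\hat z_i=\mathbf 1\{y_i>\hat h(x_i)\}$.

**Theorem 5.2.** *Fix the model parameters with $\sigma>0$, and fix $D\ge2$ and $\eta>0$. If $n/m^{D-1}\to\infty$, then Algorithm 1 has expected error at most $\rho_D+2\eta+o(1)$, uniformly over fair instances.*

*Proof.* See Appendix B. □

**Theorem 5.3.** *Fix the model parameters with $\sigma\ge0$, and fix $D\ge2$. If $n\to\infty$ and $n/m^D\to0$, then $\liminf\mathcal R(n,m)\ge\rho_D$.*

*Proof.* See Appendix C. □

Since $\eta$ is arbitrary, these two theorems prove Theorem 3.1 for $\sigma>0$. For $\sigma=0$, add independent Gaussian noise of arbitrarily small variance before running Algorithm 1, and use the continuity of $\rho_D$ in $\sigma$.

## 6 Polynomial-time clustering

Let $\tilde y$ be $y$ rounded to the nearest multiple of $\tau/4$. Define
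$$\psi(v)=\operatorname{sgn}(v)\mathbf 1\{|v|>\tau/2\}.$$
The matrix $\psi(\tilde y_i-\tilde y_j)$ vanishes on the edges of the $(\tau/2)$-similarity graph of the rounded data, and it orients the non-edges.

On a $t$-pair with small $t$ and low noise, Proposition 2.1 shows that $\psi(\tilde y-\tilde y')$ usually equals $z-z'$. Averaging over the second point gives the local contrast $z-T_t\varpi(x)$. Inverting $I-T_t$ then recovers $z$ up to a constant. These two operations take the place of local community detection and agglomeration in [26].

They are implemented by the kernels
$$k_1(x,x')=\sum_{|\alpha|\le d}e^{-t\lambda_\alpha}e_\alpha(x)e_\alpha(x'),\qquad k_2(x,x')=\sum_{0<|\alpha|\le d}\frac{e_\alpha(x)e_\alpha(x')}{e^{t\lambda_\alpha}-1}.$$
We write $[v]_A$ for $v$ clipped to $[-A,A]$.

**Algorithm 2** Reweighted similarity graph algorithm.

> **Input:** Data $(x_i,y_i)_{i\in[n]}$, feature law $\mu$, separation $\tau$, and parameters $(t,d)$.
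>
> 1. Compute $\hat v_i=\Bigl[\frac1{n-1}\sum_{j\ne i}k_1(x_i,x_j)\,\psi(\tilde y_i-\tilde y_j)\Bigr]_1$.
> 2. Compute $\hat w_i=\hat v_i+\frac1{n-1}\sum_{j\ne i}k_2(x_i,x_j)\,\hat v_j$.
> 3. Return $\hat z_i=\mathbf 1\{|\hat w_i-\hat w_1|>1/2\}$.

## 7 Discussion

For Gaussian and uniform features, separated Lipschitz sources can be clustered without nearby data points. On fair instances, the minimax error falls in steps at integer powers of $m$. As $D$ grows, it approaches the error $\Phi(-\tau/(2\sigma))$ attainable with known sources at distance $\tau$.

Several limitations remain:

- Algorithm 1 uses exhaustive search, and its constants come from a compactness argument. We obtain no rate of convergence in Theorem 3.1.
- The exact formula does not cover the windows $n\asymp m^D$ or feature-dependent assignments.
- Theorem 3.2 requires low noise and a known feature distribution.
- Theorem 3.3 restricts only statistical query algorithms.

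It would also be interesting to know whether the spectral gap determines the minimax error for dependent features, such as general log-concave ones.

## A Proof of Theorem 4.2

We may assume that $\rho_D+\eta<1/2$. Suppose the theorem is false. Then for every $j$ there are a dimension $m_j$, a function $f_j$, and a threshold $h_j\in\mathcal G_R$ for which no $[0,1]$-valued $\omega\in\mathcal G_j$ satisfies (1). Fix a nonprincipal ultrafilter on the indices $j$. All limits in $j$ are taken along it.

**Sequences of polynomials.** Let $\mathcal A_d$ consist of the $L^2$-bounded sequences $(p_j)$, where $p_j$ is a polynomial of degree at most $d$ in $m_j$ variables. We identify two sequences if their difference tends to zero in $L^2$. With the inner product $\lim\mathbb E[p_jq_j]$, this is an ultraproduct of Hilbert spaces, and hence a Hilbert space. By (F3), multiplication $\mathcal A_d\times\mathcal A_{d'}\to\mathcal A_{d+d'}$ is well defined and continuous. We usually omit the index $j$.

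The *type* of $\alpha$ is the multiset $\nu=\{\nu_1,\dots,\nu_w\}$ of its nonzero entries. It determines the degree $|\nu|$, the width $w$, and the eigenvalue $\lambda_\nu$. Grouping basis functions by type gives an orthogonal decomposition $\mathcal A_d=\bigoplus_{|\nu|\le d}\mathcal H_\nu$.

For an array $a$ on $[m]^w$, define
$$I_\nu(a)=\sum_{i_1,\dots,i_w\text{ distinct}}a(i_1,\dots,i_w)\prod_{k=1}^we_{\nu_k}(x_{i_k}).$$
Then $\|I_\nu(a)\|_2\le C_\nu\|a\|_F$. Every polynomial of type $\nu$ has a unique *canonical* array $a$, which vanishes on repeated indices and is invariant under the group $\operatorname{Aut}\nu$ of slot permutations preserving $\nu$. For canonical $a$ and arbitrary $b$,
$$\mathbb E[I_\nu(a)I_\nu(b)]=|\operatorname{Aut}\nu|\,\langle a,b\rangle.\tag{2}$$

Suppose $w\ge2$, and split $\nu$ into nonempty parts $\nu',\nu''$. Separating the terms with disjoint indices from the rest gives
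$$I_{\nu'}(b)\,I_{\nu''}(c)=I_\nu(b\otimes c)+(\text{terms of width}<w\text{ and degree}\le|\nu|).\tag{3}$$
Call $g\in\mathcal H_\nu$ *irreducible* if it is orthogonal to $uv$ for every such split and all $u\in\mathcal H_{\nu'}$, $v\in\mathcal H_{\nu''}$.

**Lemma A.1.** *Let $g\in\mathcal H_\nu$ be irreducible of width $w\ge2$, and let $p\in\mathcal H_{\nu'}$ have width at most $w$. Then*
$$\bigl\|\langle\nabla g,\nabla p\rangle-\lambda_\nu\mathbb E[gp]\bigr\|_2\to0.$$

*Proof.* Let $a$ and $b$ be the canonical arrays of $g$ and $p$. A *flattening* of $a$ is the matrix obtained by splitting its slots into a nonempty set of row slots and a nonempty set of column slots. Apply (2) and (3) to the top singular vectors of a flattening. Irreducibility shows that its operator norm tends to zero.

Now expand $\langle\nabla g,\nabla p\rangle$ as a sum over pairs of index tuples. Only pairs that share an index contribute. Group them by the matching between slots that records their shared indices. Each shared index carries a factor $e_ke_l$ or $e_k'e_l'$, which we expand using (F3). Call the index *contracted* when we take the constant term, and *kept* otherwise.

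This expresses $\langle\nabla g,\nabla p\rangle$ as a linear combination of boundedly many polynomials $I_{\nu''}(c)$, with coefficients depending only on the types, where
$$c(\mathbf i,\mathbf s,\mathbf i')=\sum_{\mathbf t}a(\mathbf i,\mathbf s,\mathbf t)\,b(\mathbf i',\mathbf s,\mathbf t).$$
Here $\mathbf i,\mathbf i'$ are the unshared indices, $\mathbf s$ the kept indices, and $\mathbf t$ the contracted indices. The sum over $\mathbf t$ needs no restriction, because $a$ and $b$ vanish on repeated indices. Writing $a_{\mathbf s}$ for the matrix $a(\cdot,\mathbf s,\cdot)$, we have
$$\|c\|_F\le\max_{\mathbf s}\|a_{\mathbf s}\|_{\rm op}\,\|b\|_F.$$

At least one slot of $a$ is shared, and $w\ge2$. So unless all slots of $a$ are contracted, we can distribute the kept slots between rows and columns so that both sides are nonempty. Then each $a_{\mathbf s}$ is a submatrix of a flattening, and $\|c\|_F\to0$.

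If all slots of $a$ are contracted, then so are all slots of $b$, since $p$ has width at most $w$. Such a term is constant. Hence the variance of $\langle\nabla g,\nabla p\rangle$ tends to zero. Its mean is $\lambda_\nu\mathbb E[gp]$ by (F2). □

Let $\mathcal B$ be the algebra generated by the narrow elements and the irreducible elements of width at least $D$.

**Lemma A.2.** *For every $d$, the space $\mathcal B\cap\mathcal A_d$ is dense in $\mathcal A_d$.*

*Proof.* We show by induction on the width $w$ of $\nu$ that $\mathcal H_\nu$ lies in the closure of $\mathcal B\cap\mathcal A_{|\nu|}$. This is immediate for $w<D$.

Let $w\ge D$. By definition, the irreducible elements form the orthogonal complement in $\mathcal H_\nu$ of the type-$\nu$ components of the products $uv$ in (3). So it suffices to approximate those components. The factors $u,v$ have smaller width, so the induction hypothesis and continuity of multiplication approximate $uv$. The remainder in (3) also has smaller width. Subtracting its approximation completes the induction. □

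Let $\mathcal I=\Phi'\circ\Phi^{-1}$. The Gaussian isoperimetric inequality [5, 24] states that a set of standard Gaussian measure $p$ has Gaussian perimeter at least $\mathcal I(p)$. We need a consequence that tolerates a small excess in the gradient.

**Lemma A.3.** *Let $Y=F(G)+\sigma\xi$, where $F$ is an ordinary polynomial, $\sigma>0$, and $(G,\xi)$ is standard Gaussian. Suppose that $\mathbb P(Y\le v)\ge\beta$ and $\mathbb P(Y\ge v+\tau)\ge\beta$, where $0<\beta<1/2$. Then for every $s>0$,*
$$\mathbb E(|\nabla Y|-s)_+\ge\mathcal I(\beta)\bigl(\tau-2s\,\Phi^{-1}(1-\beta)\bigr).$$

*Proof.* The distribution function $V$ of $Y$ is continuous, and $\nabla Y$ never vanishes. Put $\chi=\mathbf 1_{[v,v+\tau]}/\mathcal I(V)$. The coarea formula and isoperimetry give
$$\mathbb E[\chi(Y)|\nabla Y|]\ge\int\chi(r)\,\mathcal I(V(r))\,dr=\tau.$$
Also $\chi\le1/\mathcal I(\beta)$, and
$$\mathbb E\chi(Y)=\Phi^{-1}(V(v+\tau))-\Phi^{-1}(V(v))\le2\Phi^{-1}(1-\beta).$$
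Now use $|\nabla Y|\le s+(|\nabla Y|-s)_+$. □

We derive the contradiction in three steps. Let $\delta>0$ be a constant to be chosen at the end.

**Step 1: Approximation.** By (F1) and (F2), $\|f_j-T_tf_j\|_2\le L\sqrt t$. The function $T_tf_j$ is $L$-Lipschitz. Truncating it to degree $d$ changes both the function and its gradient by at most $Le^{-td}$ in $L^2$. The truncations are bounded in $L^2$, so they define an element of $\mathcal A_d$. Moreover, $\|\nabla p\|_2\le C_d\|p\|_2$ for polynomials of degree at most $d$.

Choose $t$ small, then $d$ large, and apply Lemma A.2. We obtain a fixed ordinary polynomial $F$, a finite list $u$ of narrow elements, and a finite list $g$ of irreducible elements of width at least $D$, such that
$$\lim\|f_j-F(u,g)\|_2\le\delta,\qquad\lim\bigl\|(|\nabla_x[F(u,g)]|-L)_+\bigr\|_2\le\delta.\tag{4}$$
Orthonormalizing within each type, we may assume that the $g_a$ are orthonormal. We rescale the entries of $u$ to have norm at most one, and we add the polynomials that define $h_j$ to the list $u$. Then $h_j=H_j(u)$, where $H_j$ converges locally uniformly to a Lipschitz function $H$.

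**Step 2: The Gaussian limit.** Let $\Lambda_a\ge\lambda D$ be the eigenvalue of $g_a$. By Lemma A.1,
$$\langle\nabla g_a,\nabla g_b\rangle\to\Lambda_a\mathbf 1\{a=b\},\qquad\langle\nabla g_a,\nabla u_k\rangle\to0\qquad\text{in }L^2.\tag{5}$$
All moments of $(u,g)$ are bounded by (F3). So $(u,g)$ converges in law, together with its moments, to some $(U,G)$.

Apply (F2) to $g_a$ and $\exp(i\langle\theta,u\rangle+i\langle\vartheta,g\rangle)$, and use (5). The characteristic function $\varphi(\theta,\vartheta)$ of $(U,G)$ then satisfies $\partial\varphi/\partial\vartheta_a=-\vartheta_a\varphi$. Thus $G$ is standard Gaussian and independent of $U$.

By the chain rule and (5),
$$|\nabla_x[F(u,g)]|^2=\Bigl|\sum_k\partial_{u_k}F\,\nabla u_k\Bigr|^2+\sum_a\Lambda_a(\partial_{g_a}F)^2+r_j,$$
where $\mathbb E|r_j|\to0$. Together with (4), this gives
$$\mathbb E\bigl(|\nabla_GF(U,G)|-L/\sqrt{\lambda D}\bigr)_+\le\delta.$$
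Consequently $Y^*=F(U,G)+\sigma\xi$ satisfies
$$\mathbb E\bigl(|\nabla_{G,\xi}Y^*|-s_D\bigr)_+\le\delta.\tag{6}$$

**Step 3: Choosing $\omega$.** Define
$$A_1(U)=\mathbb P(Y^*\le H(U)\mid U),\qquad A_0(U)=\mathbb P(Y^*\ge H(U)+\tau\mid U).$$
Let $\beta=\rho_D+\eta/2$. The constant $c_0=\mathcal I(\beta)(\tau-2s_D\Phi^{-1}(1-\beta))$ is positive and does not depend on $\delta$.

Apply Lemma A.3 conditionally on $U$. By (6) and Markov's inequality, $\min(A_0,A_1)\ge\beta$ with probability at most $\delta/c_0$. Hence $\mathbb E\min(A_0,A_1)\le\beta+\delta/c_0$.

Approximate $\mathbf 1\{A_1\le A_0\}$ within $\delta$, in $L^1$ of the law of $U$, by a Lipschitz function $W$ with values in $[0,1]$. Then
$$\mathbb E[WA_1+(1-W)A_0]\le\beta+\delta/c_0+\delta.$$
Set $\omega_j=W(u)$. These functions belong to a fixed class $\mathcal G_{R^*}$.

After integrating out $\xi$, the integrand in (1) is bounded and continuous in $(\omega,h,f)$, and it is $(1/\sigma)$-Lipschitz in $f$. By (4) and convergence in law, the left side of (1) has limit at most $\beta+\delta/c_0+\delta+\delta/\sigma$. For small $\delta$, this is less than $\rho_D+\eta$. So (1) holds for some $j\ge R^*$, a contradiction. □

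## B Analysis of Algorithm 1

*Proof of Lemma 5.1.* The conditional error probabilities for the two sources are
$$a_1=\Phi\Bigl(\frac{h-f_1}\sigma\Bigr),\qquad a_0=\Phi\Bigl(\frac{f_0-h}\sigma\Bigr)\le\Phi\Bigl(\frac{f_1-\tau-h}\sigma\Bigr).$$
Theorem 4.2, applied to $f_1$, gives $\omega\in\mathcal G_{R'}$ with $\mathbb E[\omega a_1+(1-\omega)a_0]\le\rho_D+\eta$.

Put $\phi=2\omega-1$. Since $\mathbb E[\operatorname{sgn}(y-h)\mid x]=a_0-a_1$, we have
$$e(h)=\tfrac12\mathbb E[a_0+a_1]=\mathbb E[\omega a_1+(1-\omega)a_0]+\tfrac12\mathbb E[\phi\operatorname{sgn}(y-h)].$$
The hypothesis $e(h)\ge\rho_D+2\eta$ therefore gives $\mathbb E[\phi\operatorname{sgn}(y-h)]\ge2\eta$.

Thus $\gamma\mapsto Q(h+\gamma\phi)$ has derivative at most $-2\eta$ at zero. Its second derivative is at most $1/\sigma$, because $|\phi|\le1$ and the conditional density of $y$ is at most $1/(\sigma\sqrt{2\pi})$. Taking $h^+=h+2\sigma\eta\phi$ lowers $Q$ by at least $2\sigma\eta^2$. This function lies in $\mathcal G_{R^+}$ for an $R^+$ that depends only on $R,R',\sigma,\eta$. □

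*Proof of Theorem 5.2.* Let $\hat Q$ and $\hat e$ be the empirical versions of $Q$ and $e$. Their summands are bounded by $R_J$ in absolute value on the nets, and the nets have $\exp(O(m^{D-1}))$ elements in total. Hoeffding's inequality [18] and a union bound show that, with probability $1-o(1)$,
$$|\hat Q-Q|\le\delta/4\quad\text{and}\quad|\hat e-e|=o(1)\quad\text{uniformly on the nets.}$$
These estimates are uniform over fair instances. We work on this event.

Step 3 minimizes $\hat Q(h)+\delta j$. Comparison with $j=0$ and $h=0$ gives
$$\delta j\le-\hat Q(\hat h)\le\mathbb E|y|+\delta/4\le B+L+\sigma+\delta/4.$$
Hence $j<J$.

Suppose that $e(\hat h)\ge\rho_D+2\eta$. The function $Q$ is $1$-Lipschitz in $L^2$, so Lemma 5.1 gives $h'\in\mathcal N_{j+1}$ with
$$\hat Q(h')\le\hat Q(\hat h)-2\delta+3\delta/4<\hat Q(\hat h)-\delta.$$
This contradicts minimality. Therefore $\operatorname{err}(\hat z)\le\hat e(\hat h)\le\rho_D+2\eta+o(1)$. □

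## C Proof of Theorem 5.3

Let $M=\binom mD$, and define
$$\phi(x)=M^{-1/2}\Bigl(\prod_{k\in S}e_1(x_k)\Bigr)_{S\subset[m],\,|S|=D},\qquad g(x)=\langle\theta,\phi(x)\rangle,\qquad\theta\sim N(0,I_M).$$
Then $T_tg=e^{-\lambda Dt}g$.

We use a standard fact about U-statistics of fixed order in $m$ independent, identically distributed variables. If the kernel has all moments, the statistic is within $O(m^{-1/2})$ of its mean in every $L^q$. This follows from the Marcinkiewicz–Zygmund inequality and Hoeffding's representation as an average of sample means [6, 18].

**Step 1: The gradient has nearly constant length.** Given $x$, the vector $\nabla g(x)$ is centered Gaussian with some covariance $\Sigma(x)$. In every $L^q$, the diagonal entries of $\Sigma$ are $O(1/m)$ and the off-diagonal entries are $O(1/m^2)$. This follows by counting the sets $S$ that contain one or two given indices. Hence $\|\Sigma\|_F=O(m^{-1/2})$ in every $L^q$.

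The trace of $\Sigma$ is a U-statistic with mean $\lambda D$. Conditionally on $x$, the $L^q$ norm of $|\nabla g|^2-\operatorname{tr}\Sigma$ is at most $C_q\|\Sigma\|_F$. Therefore
$$u:=\bigl(|\nabla g|-\sqrt{\lambda D}\bigr)_+\quad\text{satisfies}\quad\|u\|_{L^q(\theta,x)}=O(m^{-1/2})\quad\text{for every }q.\tag{7}$$

**Step 2: Constructing Lipschitz sources.** Fix a small $t>0$ and a large $A$. Set
$$a=\frac{Le^{-2\lambda Dt}}{\sqrt{\lambda D}},\qquad\Omega_\theta=\{x:T_t(u^2)(x)\le m^{-1/2}\}.$$
By (7) and the inequalities of Jensen and Markov, $\mathbb P(x\notin\Omega_\theta)=O(m^{-q})$ for every $q$. So all $n$ sample points lie in $\Omega_\theta$ with probability $1-o(1)$.

A shift of the Gaussian variable in the definition of $T_t$, followed by the Cauchy–Schwarz inequality, gives
$$T_tu(x')\le\bigl(T_t(u^2)(x)\bigr)^{1/2}\exp(C_t|x-x'|^2),$$
where $C_t$ does not depend on $m$. Hence, uniformly for $x\in\Omega_\theta$ and $|x'-x|\le2aA/L$,
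$$|\nabla g(x')|=e^{\lambda Dt}|\nabla T_tg(x')|\le e^{\lambda Dt}\,T_t|\nabla g|(x')\le e^{\lambda Dt}\bigl(\sqrt{\lambda D}+o(1)\bigr).$$

It follows that $a[g]_A$ is $L$-Lipschitz on $\Omega_\theta$ for large $m$. For points within distance $2aA/L$, integrate along the segment between them. For more distant points, use $|a[g]_A|\le aA$. Extend this function from $\Omega_\theta$ to an $L$-Lipschitz function $f$ with $|f|\le aA$, and put $f_z=f+(z-\tfrac12)\tau$.

Since $\mathbb E_xg=0$, we have
$$|\mathbb E_xf|\le a\,\mathbb E_xg^2/A+2aA\,\mu^m(\Omega_\theta^c).$$
Also $\mathbb E_xg^2=|\theta|^2/M\to1$ in probability. For $A$ large, these sources therefore form a fair instance with probability $1-o(1)$. Up to $o(1)$, the minimax error is thus at least the Bayes error in the model
$$y_i=(z_i-\tfrac12)\tau+a[g(x_i)]_A+\sigma\xi_i.\tag{8}$$

**Step 3: The other samples do not help.** Consider deciding whether $z_1=z_2$ in (8). Reveal all the features, together with $z_i,\xi_i$ and $g(x_i)$ for $i\ge3$.

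Let $\Pi$ project onto the span of $\phi(x_3),\dots,\phi(x_n)$. Since $\mathbb E[\phi\phi^\top]=I/M$, for $i=1,2$ we have
$$\mathbb E|\Pi\phi(x_i)|^2\le n/M\to0,\qquad\mathbb E\langle\phi(x_1),\phi(x_2)\rangle^2=1/M.$$
Moreover, $|\phi(x_i)|^2$ is a U-statistic with mean one. So the conditional law of $(g(x_1),g(x_2))$ is Gaussian, with mean tending to zero and covariance tending to $I_2$ in probability.

Up to total variation $4\Phi(-A)+o(1)$, the relevant data are therefore two independent observations
$$y_i\sim N\bigl((z_i-\tfrac12)\tau,\ \sigma^2+a^2\bigr),\qquad i=1,2,$$
with all revealed information independent of these observations and their labels. Each label has Bayes error $\rho'=\Phi(-\tau/(2\sqrt{\sigma^2+a^2}))$. The posterior is a product, so the Bayes error for deciding whether $z_1=z_2$ is $2\rho'(1-\rho')$.

The same bound holds for every pair. A clustering with error $e$ decides a fraction $2e(1-e)\,n/(n-1)$ of the pairs incorrectly. By concavity, its mean error $\bar e\le1/2$ satisfies
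$$2\bar e(1-\bar e)\ge2\rho'(1-\rho')-4\Phi(-A)-o(1).$$
Let $m\to\infty$, then $A\to\infty$, and finally $t\to0$. Since $\rho'\to\rho_D$, the theorem follows. □

## D Analysis of Algorithm 2

We prove Theorem 3.2 with $t=c/(\kappa^2\ell)$ and $d=\lceil C_1\kappa^2\ell^2\rceil$. We take $c$ small enough that $t\le1$ and $\sigma\le\tau$. Let $K_1,K_2$ be the integral operators with kernels $k_1,k_2$, and let $M\le(m+1)^d$ be the number of $\alpha$ with $|\alpha|\le d$. By (F1), for independent $x,x'$,
$$\|T_t-K_1\|_{\rm op}\le e^{-td},\qquad\|K_2\|_{\rm op}\le1/t,\qquad\mathbb Ek_1^2\le M,\qquad\mathbb Ek_2^2\le M/t^2.\tag{9}$$

**Step 1: Local contrasts.** Draw a $t$-pair $(x,x')$. Given the pair, draw labels and responses at its two points independently. Separation and the definition of $\psi$ give $\psi(\tilde y-\tilde y')=z-z'$ whenever
$$|f_{z'}(x)-f_{z'}(x')+\sigma(\xi-\xi')|<\tau/4.$$
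By Proposition 2.1 and a union bound over the two sources, this fails with probability at most
$$\beta=4\exp\Bigl(-\frac{\tau^2}{64(L^2t+\sigma^2)}\Bigr)\le4e^{-\ell/(128c)}.$$

For $b\in(\tau/4)\mathbb Z$, let $p_b(x)=\mathbb P(\tilde y=b\mid x)$. Taking conditional expectations given $(x,z,y)$ yields
$$\Bigl\|\sum_b\psi(\tilde y-b)\,T_tp_b(x)-\bigl(z-T_t\varpi(x)\bigr)\Bigr\|_2\le2\sqrt\beta.$$
Replacing $T_t$ by $K_1$ in the sum changes it in $L^2$ by at most
$$e^{-td}\sum_b\|p_b\|_2\le e^{-td}\sum_b\sqrt{\mathbb P(\tilde y=b)}\le C_2\kappa e^{-td}.$$
For the last inequality, bound $\mathbb P(\tilde y=b)$ by the sum of the corresponding probabilities for $f_0+\sigma\xi$ and $f_1+\sigma\xi$. Each of these variables has variance at most $2L^2$. For the $k$th, apply Cauchy–Schwarz with weights $1+(b-\mathbb Ef_k)^2/\tau^2$.

Define $v=\bigl[\sum_b\psi(\tilde y-b)K_1p_b(x)\bigr]_1$. Since $z-T_t\varpi\in[-1,1]$, clipping does not increase the error. Thus
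$$\|v-(z-T_t\varpi)\|_2\le\gamma:=2\sqrt\beta+C_2\kappa e^{-td}.\tag{10}$$

**Step 2: Agglomeration.** Let $\bar v(x)=\mathbb E[v\mid x]$ and $w=v+K_2\bar v$. By (10), $\|\bar v-(I-T_t)\varpi\|_2\le\gamma$. Comparing multipliers shows that $K_2(I-T_t)\varpi=K_1\varpi-\mathbb Ez$. Hence
$$\|w-(z-\mathbb Ez)\|_2\le2\gamma/t+e^{-td}.\tag{11}$$

**Step 3: Sampling error.** Let $v_i,w_i$ be the values of $v,w$ at $(x_i,y_i)$. Given this point, the average inside $\hat v_i$ has independent summands, and its mean is the unclipped value of $v_i$. So (9) gives $\|\hat v_i-v_i\|_2\le\sqrt{M/(n-1)}$.

By Cauchy–Schwarz, replacing $\hat v_j$ by $v_j$ in the sum defining $\hat w_i$ costs at most $M/(t\sqrt{n-1})$ in $L^1$. The resulting average has conditional mean $K_2\bar v(x_i)$. Since $|v|\le1$, its $L^2$ deviation from that mean is at most $\sqrt M/(t\sqrt{n-1})$. Therefore
$$\mathbb E|\hat w_i-w_i|\le\frac{3M}{t\sqrt{n-1}}.\tag{12}$$

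**Step 4: Conclusion.** Point $i$ is classified correctly relative to point $1$ whenever $|\hat w_k-(z_k-\mathbb Ez)|<1/4$ for $k=1,i$. By (11), (12) and Markov's inequality,
$$\mathbb E\operatorname{err}(\hat z)\le8\left(\frac{2\gamma}t+e^{-td}+\frac{3M}{t\sqrt{n-1}}\right).$$
We have $\ell\ge\log2$, and each of $\kappa$, $\ell$ and $1/\varepsilon$ is at most $e^\ell$. So the right side is at most $\varepsilon$ if we choose $c$ small, then $C_1$ large, and then $C$ large. Since $M\le n$, the operation count is $n^{O(1)}$. □

## E Proof of Theorem 3.3

It suffices to treat uniform features. Applying $\Phi$ to each coordinate is a $1$-Lipschitz bijection that turns Gaussian features into uniform ones, so it transfers the construction.

We build a rare Lipschitz bump of height $\tau$ that is independent of every small set of coordinates. On the bump, the lower source imitates the upper one.

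**Step 1: The bump.** We use the following result of Gallager [11]. There is $\delta_0>0$ such that, for every large multiple $r$ of $6$, some matrix $A\in\{0,1\}^{r\times r/2}$ has three ones in each row, six ones in each column, and the property that every nonzero $v\in\mathbb F_2^r$ with $A^\top v=0$ has at least $\delta_0r$ nonzero entries. The same support bound holds for nonzero integer solutions of $A^\top v=0$: divide by the greatest common divisor and reduce modulo $2$. Also $\|A\|_{\rm op}\le\sqrt{18}$.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $H=A\mathbb T^{r/2}\subset\mathbb T^r$. With $a=1/2000$, define
$$b(u)=\tau\min\Bigl\{1,\ \Bigl(2-\frac{\operatorname{dist}(u,H)}{a\sqrt r}\Bigr)_+\Bigr\}.$$

The set $\{b=\tau\}$ contains $[-a,a]^r$, so it has measure at least $a^r$. A grid of spacing $a$ in $\mathbb T^{r/2}$ maps to a $2a\sqrt r$-net of $H$ with at most $a^{-r/2}$ points. A ball of radius $4a\sqrt r$ has volume at most $(17a)^r$. Hence $\{b>0\}$ has measure at most $(17\sqrt a)^r\le1/2$.

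Let $r$ be the largest multiple of $6$ with $a^r\ge4\varepsilon$, and put $k=\lfloor a^2\kappa^2r\rfloor$. If $\varepsilon_0$ is small, then $r$ is large, $k\ge1$, and
$$\Delta:=\delta_0rk\ge c'\kappa^2\log^2(1/\varepsilon)$$
for an absolute constant $c'>0$.

Choose a uniformly random ordered list $S$ of $rk$ distinct coordinates, divided into $r$ groups of size $k$. Let $u_S(x)\in\mathbb T^r$ consist of the group sums modulo one. This map is $\sqrt k$-Lipschitz, and $u_S(x)$ is uniform. The sources
$$f_z=(z-\tfrac12)\tau+b\circ u_S$$
have Lipschitz constant at most $\tau\sqrt k/(a\sqrt r)\le L$, and their means lie in $[-\tau,\tau]$. They define a fair instance. Let $P_S$ be its law of $(x,y,z)$.

**Step 2: Fixed queries are uninformative.** The marginal law of $(y,z)$ does not depend on $S$. Let $P_0$ be its product with $\mu^m$, and let $\mathcal L_S=dP_S/dP_0$. Since $0\le b\le\tau$, convexity of the $\chi^2$ divergence gives $\|\mathcal L_S\|_{L^2(P_0)}^2\le e^{\tau^2/\sigma^2}$.

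For fixed $(y,z)$, the ratio $\mathcal L_S$ has mean one in $x$. It is a function of $u_S(x)$ that is invariant under translation by $H$. Its nonzero Fourier frequencies $v\in\mathbb Z^r$ therefore satisfy $A^\top v=0$. Each corresponding character of $x$ involves at least $\Delta$ coordinates, all in $S$.

Let $\Psi(x,y,z)\in[-1,1]$. Decompose it orthogonally in $L^2(P_0)$ as $\sum_{T\subset[m]}\Psi_T$, where $\Psi_T$ collects the Fourier characters in $x$ with support $T$. By Cauchy–Schwarz,
$$\mathbb E_S(P_S\Psi-P_0\Psi)^2\le e^{\tau^2/\sigma^2}\sum_{|T|\ge\Delta}\mathbb P(T\subset S)\,\|\Psi_T\|_2^2\le e^{\tau^2/\sigma^2}\Bigl(\frac{rk}m\Bigr)^\Delta=:\gamma_m.\tag{13}$$

**Step 3: Conclusion.** Let the oracle answer $P_0\Psi$ whenever this is valid, and answer $P_S\Psi$ otherwise. Fix the algorithm's random bits, and consider its run when every answer is $P_0\Psi$. This run does not depend on $S$. By (13) and a union bound, it coincides with the true run except with probability $q\gamma_m/\zeta^2$.

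Under $P_0$, the features carry no information about $(y,z)$. The law of $y$ given $z=1$ dominates $\frac12N(\tau/2,\sigma^2)$ as a measure. The law of $y$ given $z=0$ dominates $a^rN(\tau/2,\sigma^2)$. So every classifier, and also its complement, errs with probability at least $a^r/2\ge2\varepsilon$ under $P_0$.

Apply (13) to $\mathbf 1\{\hat c\ne z\}$, where $\hat c$ is the output of the fixed run. Its error under $P_S$ exceeds $\varepsilon$ except with probability $\gamma_m/\varepsilon^2=o(1)$.

Averaging over $S$ and the random bits, the algorithm succeeds with probability at most $q\gamma_m/\zeta^2+o(1)$. Success probability $2/3$ therefore forces
$$q/\zeta^2\ge\frac1{2\gamma_m}\ge m^{\Delta/2}$$
for all sufficiently large $m$. □
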